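\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\mb}[1]{\boldsymbol{#1}}
\newcommand{\mM}{\mb{M}}
\newcommand{\mT}{\mb{T}}
\newcommand{\mY}{\mb{Y}}
\newcommand{\mE}{\mb{E}}
\newcommand{\mP}{\mb{P}}
\newcommand{\mQ}{\mb{Q}}
\newcommand{\mU}{\mb{U}}
\newcommand{\mV}{\mb{V}}
\newcommand{\mX}{\mb{X}}
\newcommand{\mS}{\mb{\Sigma}}
\newcommand{\vb}{\mb{b}}
\newcommand{\vc}{\mb{c}}
\newcommand{\vd}{\mb{d}}
\newcommand{\ve}{\mb{e}}
\newcommand{\vu}{\mb{u}}
\newcommand{\vv}{\mb{v}}
\newcommand{\vx}{\mb{x}}

\begin{document}

\title{On Dynamic Graph Regression:\\ A Short Proof by Gaussian Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chehreghani proved that if a graph has an $n\times m$ {\em update-efficient} matrix embedding $\mM$, then its exact least squares regression solution can be maintained in $O(nm)$ time per update operation, after $O(\min(nm^2,n^2m))$ pre-processing time. That proof relies on Meyer's six-case formula and Greville's two-case formula for updating a pseudoinverse. In this paper, we give a short, self-contained proof of the full theorem, for matrices of every shape and rank. We store $\mT=\mM^*\mM\mM^*$ and any matrix $\mY$ with $\mT\mY\mT=\mT$. A rank-one change in $\mM$ leaves an error of rank at most six in this equation, and at most six steps of Gaussian elimination remove it. The argument never asks whether the rank of $\mM$ rises, falls or stays the same.
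\end{abstract}

\section{Introduction}
\label{sec:introduction}

Networks gain and lose nodes and edges, and a model fitted to a network has to follow these changes. In {\em dynamic graph regression}, a graph with $n$ nodes is represented by an $n\times m$ matrix $\mM$, the values measured at its nodes form a vector $\vb$, and after each change in the graph we must solve
\begin{equation}
\label{eq:regression}
\operatorname{argmin}_{\vx}\|\mM\vx-\vb\|_2 .
\end{equation}
Chehreghani~\cite[Theorem~1]{chehreghani} showed that for a natural class of representations, which includes the adjacency matrix, the minimum-norm solution $\mM^\dag\vb$ can be updated in $O(nm)$ time.

The difficulty is that $\mM$ may be rank-deficient and its rank may change. The pseudoinverse $\mM^\dag$ is discontinuous where the rank changes, and the classical formulas that update it split into cases, each needing its own verification. The proof in~\cite{chehreghani} cites these formulas.

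We avoid them by maintaining a less rigid object. The pseudoinverse is the unique solution of four matrix equations. We keep an {\em arbitrary} solution $\mY$ of the single linear equation $\mT\mY\mT=\mT$, where $\mT=\mM^*\mM\mM^*$. The proof consists of three observations, each verified in a few lines:
\begin{enumerate}
\item every solution $\mY$ gives $\mM^\dag=\mM^*\mY\mM^*$;
\item if $\mY$ is not a solution, one pivot step lowers the rank of $\mT-\mT\mY\mT$;
\item after a rank-one change in $\mM$, the old $\mY$ leaves this rank at most six.
\end{enumerate}
The same pivot step serves for pre-processing, edge operations and node operations. The only background fact we use is the existence of the singular value decomposition, through which $\mM^\dag$ is defined.

Section~\ref{sec:relatedwork} reviews earlier proofs and the origins of our tools, and Section~\ref{sec:preliminaries} fixes notation. Section~\ref{sec:embeddings} recalls update-efficient embeddings. Section~\ref{sec:regression} proves the theorem, Section~\ref{sec:case} works through a small example, and Section~\ref{sec:conclusion} concludes.

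\section{Related work}
\label{sec:relatedwork}

Meyer~\cite{meyer} expressed $(\mM+\vc\vd^*)^\dag$ in terms of $\mM^\dag$ by six formulas. Which one applies depends on whether $\vc$ lies in the column space of $\mM$, whether $\vd$ lies in its row space, and whether $1+\vd^*\mM^\dag\vc$ vanishes. Baksalary, Baksalary and Trenkler~\cite{baksalary} reduced the number of cases to five. Greville~\cite{greville} gave a two-case formula for appending a column, and Udwadia and Kalaba~\cite{udwadia} simplified its proof. Chehreghani~\cite{chehreghani} combines the formulas of Meyer and Greville. We use none of these results and make none of their case tests.

A second approach is to maintain a factorization. Gill, Golub, Murray and Saunders~\cite{gill} update orthogonal factorizations, which involves restoring a triangular shape and, for rank-deficient matrices, tracking the rank. Staub and Steinmann~\cite{staub} maintain a rank factorization under row insertions, with separate rules for dependent and independent rows. Elimination is also used to maintain the rank of a dynamic matrix~\cite{frandsen}; see~\cite{brand} for recent work on that problem.

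The closest short argument is that of G\"uttel, Nakatsukasa, Webb and Bloor Riley~\cite{guttel}. They expand the change in $\mM^*\mM$ as a low-rank matrix and apply the Sherman--Morrison--Woodbury formula. Our Equation~\ref{eq:deltaT} is the same expansion with three factors. They require full rank before and after the update, and expressly leave the rank-deficient case aside. That case cannot be avoided here: every Laplacian matrix is singular, and so is the adjacency matrix of any graph with an isolated node.

Our tools are classical, and we prove what we need of them. Lemma~\ref{lemma:formula} is Zlobec's formula~\cite{zlobec}. The pivot step of Lemma~\ref{lemma:pivot} is Wedderburn's rank reduction~\cite{wedderburn,chu}. The accompanying correction of $\mY$ is a rank-one form of the identity behind McCoy's lemma in ring theory~\cite{brown}, which says that $a$ is von Neumann regular whenever $a-aya$ is. What we contribute is their combination, namely restarting the elimination from the old $\mY$ after each change in $\mM^*\mM\mM^*$. We are not aware of an earlier proof of the update bound along these lines.

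\section{Preliminaries}
\label{sec:preliminaries}

All matrices are real, $\mM^*$ is the transpose of $\mM$, and $\ve_i$ is the $i$th standard basis vector of the appropriate size. An $n\times m$ matrix of rank $r$ has a compact singular value decomposition $\mM=\mU\mS\mV^*$, where $\mU^*\mU=\mV^*\mV=\mb{I}_r$ and $\mS$ is an invertible $r\times r$ diagonal matrix. Its {\em pseudoinverse} is $\mM^\dag=\mV\mS^{-1}\mU^*$, read as zero when $r=0$. The vector $\mM^\dag\vb$ is the minimum-norm solution of Equation~\ref{eq:regression}. The algorithm never computes this decomposition.

For an $m\times n$ matrix $\mT$ and an $n\times m$ matrix $\mY$, we call $\mT-\mT\mY\mT$ the {\em residual} of $\mY$. If it is zero, $\mY$ is an {\em inner inverse} of $\mT$.

A {\em graph update operation} is the insertion, deletion or reweighting of an edge, or the insertion or deletion of a node together with its incident edges. As in~\cite{chehreghani}, arithmetic is exact, and arithmetic operations and zero tests have unit cost. The dimensions $n,m\geq1$ are those at the time of the operation.

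\section{Update-efficient matrix embeddings}
\label{sec:embeddings}

A {\em matrix embedding} assigns to a graph a matrix with one row per node. We restate the hypothesis of the theorem.

\begin{definition}[\cite{chehreghani}]
\label{def:efficient}
A matrix embedding $\mM$ is {\em update-efficient} if the following hold for some constant $K$, where a {\em rank-$K$ update} is the addition of at most $K$ matrices of the form $\vc\vd^*$.
\begin{enumerate}
\item Each edge operation causes a rank-$K$ update.
\item Inserting a node adds a row and/or a column, and causes a rank-$K$ update.
\item Deleting the last node removes a row and/or a column, and causes a rank-$K$ update.
\item Exchanging a node with the last node causes a rank-$K$ update.
\item The vectors that describe these changes can be computed in $O(nm)$ time.\footnote{In~\cite{chehreghani} this time is a parameter $\mathsf h(n,m)$, and the proof of the theorem takes the vectors as given. If $\mathsf h$ is not $O(nm)$, it must be added to the update time, both there and here.}
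\end{enumerate}
\end{definition}

\begin{lemma}
\label{lemma:elementary}
For an update-efficient embedding, each graph update operation amounts to $O(1)$ changes of the following kinds, which can be found in $O(nm)$ time:
\begin{enumerate}
\item[(a)] replacing $\mM$ by $\mM+\vc\vd^*$;
\item[(b)] inserting or removing a zero row or a zero column.
\end{enumerate}
\end{lemma}

\begin{proof}
To insert $\mb{a}$ as column $j$, insert a zero column and add $\mb{a}\ve_j^*$. To remove it, subtract $\mb{a}\ve_j^*$ and remove the resulting zero column. Rows are symmetric. To delete a node, first exchange it with the last node. By Definition~\ref{def:efficient}, at most $2K+4$ changes are needed in all.
\end{proof}

\section{Dynamic graph regression under least squares error}
\label{sec:regression}

Besides $\vb$, the algorithm stores three matrices, each with $nm$ entries:
\begin{equation}
\label{eq:state}
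\mM,\qquad \mT=\mM^*\mM\mM^*,\qquad \text{an inner inverse } \mY \text{ of } \mT .
\end{equation}
Lemma~\ref{lemma:formula} reads the solution from them. Lemma~\ref{lemma:pivot} builds $\mY$ in the {\em pre-processing} phase and repairs it in the {\em update} phase.

\begin{lemma}
\label{lemma:formula}
If $\mY$ is any inner inverse of $\mT=\mM^*\mM\mM^*$, then $\mM^\dag=\mM^*\mY\mM^*$.
\end{lemma}

\begin{proof}
This is clear for $\mM=\mb{0}$. Otherwise $\mT=\mV\mS^3\mU^*$. Multiplying $\mT\mY\mT=\mT$ by $\mS^{-3}\mV^*$ on the left and by $\mU\mS^{-3}$ on the right gives $\mU^*\mY\mV=\mS^{-3}$. Hence
\[
\mM^*\mY\mM^*=\mV\mS(\mU^*\mY\mV)\mS\mU^*=\mV\mS^{-1}\mU^*=\mM^\dag. \qedhere
\]
\end{proof}

\begin{lemma}
\label{lemma:pivot}
Given an $m\times n$ matrix $\mT$, any $n\times m$ matrix $\mY$, and the residual $\mE=\mT-\mT\mY\mT$, we can compute an inner inverse of $\mT$ in $O((1+\operatorname{rank}\mE)\,nm)$ time.
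\end{lemma}

\begin{proof}
If $\mE=\mb{0}$, return $\mY$. Otherwise pick an entry $p=\mE_{ij}\neq0$ and put
\[
\vu=\ve_j-\mY(\mT\ve_j),\qquad \vv^*=\ve_i^*-(\ve_i^*\mT)\mY .
\]
Then $\mT\vu=\mE\ve_j$ and $\vv^*\mT=\ve_i^*\mE$. Therefore
\begin{equation}
\label{eq:pivot}
\widehat{\mY}=\mY+\frac{\vu\vv^*}{p}
\qquad\text{has residual}\qquad
\widehat{\mE}=\mE-\frac{(\mE\ve_j)(\ve_i^*\mE)}{p}.
\end{equation}
The kernel of $\widehat{\mE}$ contains the kernel of $\mE$. It also contains $\ve_j$, whereas $\mE\ve_j\neq\mb{0}$. So $\operatorname{rank}\widehat{\mE}<\operatorname{rank}\mE$. This pivot step, including the search for $p$, takes $O(nm)$ time, and at most $\operatorname{rank}\mE$ such steps make the residual zero.
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{chehreghani}}]
\label{theorem:main}
Suppose a graph has an $n\times m$ update-efficient matrix embedding $\mM$, of any rank. With $O(\min(nm^2,n^2m))$ pre-processing time, the exact solution $\mM^\dag\vb$ of Equation~\ref{eq:regression} can be maintained under any sequence of graph update operations, deterministically and in $O(nm)$ worst-case time per operation.
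\end{theorem}

\begin{proof}
It suffices to maintain the matrices in Equation~\ref{eq:state}. Indeed, $\vb$ is kept up to date in $O(n)$ time, and by Lemma~\ref{lemma:formula} the solution is $\mM^*(\mY(\mM^*\vb))$, which takes $O(nm)$ time to evaluate.

For pre-processing, compute $\mT$ as $(\mM^*\mM)\mM^*$ or as $\mM^*(\mM\mM^*)$, whichever is cheaper. Then apply Lemma~\ref{lemma:pivot} with $\mY=\mb{0}$ and $\mE=\mT$. Since $\operatorname{rank}\mT\leq\min(n,m)$, both steps take $O(nm\min(n,m))$ time.

For updates, we handle each change listed in Lemma~\ref{lemma:elementary} in $O(nm)$ time. Primes denote matrices after the change.
\begin{enumerate}
\item[(a)] Let $\mM'=\mM+\vc\vd^*$. Changing the three factors of $\mT$ one at a time gives
\begin{equation}
\label{eq:deltaT}
\mT'-\mT=\vd\,(\vc^*\mM\mM^*)+({\mM'}^*\vc)(\vd^*\mM^*)+({\mM'}^*\mM'\vd)\,\vc^*=\mP\mQ^*,
\end{equation}
where $\mP=[\,\vd,\ {\mM'}^*\vc,\ {\mM'}^*\mM'\vd\,]$ and $\mQ=[\,\mM\mM^*\vc,\ \mM\vd,\ \vc\,]$ have three columns each. Since $\mT\mY\mT=\mT$, we have $\mT'\mY\mT'=\mT+\mP\mQ^*\mY\mT+\mT'\mY\mP\mQ^*$. So the new residual of the old $\mY$ is
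\begin{equation}
\label{eq:residual}
\mT'-\mT'\mY\mT'=\mP\,(\mQ^*-\mQ^*\mY\mT)-(\mT'\mY\mP)\,\mQ^*,
\end{equation}
which has rank at most $6$. Evaluate each product in Equations~\ref{eq:deltaT} and~\ref{eq:residual} starting from its thin factor $\vc$, $\vd$, $\mP$ or $\mQ$. This yields $\mT'$ and the residual in $O(nm)$ time. Lemma~\ref{lemma:pivot} then gives an inner inverse of $\mT'$ in $O(nm)$ time.

\item[(b)] Padding $\mM$ with a zero row (column) pads $\mT$ with a zero column (row). Its position plays no role, so we display it last. For arbitrary blocks $\bullet$, some of which are empty,
\[
\begin{bmatrix}\mT&\mb{0}\\ \mb{0}&\mb{0}\end{bmatrix}
\begin{bmatrix}\mY&\bullet\\ \bullet&\bullet\end{bmatrix}
\begin{bmatrix}\mT&\mb{0}\\ \mb{0}&\mb{0}\end{bmatrix}
=
\begin{bmatrix}\mT\mY\mT&\mb{0}\\ \mb{0}&\mb{0}\end{bmatrix}.
\]
Thus the middle factor is an inner inverse of the padded $\mT$ exactly when $\mY$ is an inner inverse of $\mT$. So when $\mM$ gains a zero row or column, we pad $\mY$ in the same way. When $\mM$ loses one, we discard the same row or column of $\mY$. \qedhere
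\end{enumerate}
\end{proof}

The two applications given in~\cite{chehreghani} follow.

\begin{corollary}
The update time is $O(n^2)$ for the weighted adjacency matrix, under all graph update operations. It is also $O(n^2)$ for the weighted Laplacian matrix of an undirected graph, under edge operations in general and under all operations if the degrees are bounded.
\end{corollary}

\begin{proof}
A change confined to one row or one column has the form $\vc\vd^*$, and the vectors can be read off in $O(n)$ time. In both matrices, an edge operation or an exchange of two nodes is confined to two rows and two columns. A node insertion or deletion adds or removes one row and one column, and in the Laplacian it also changes one diagonal entry per neighbor. So Theorem~\ref{theorem:main} applies to the stated operations, with $m=n$.
\end{proof}

\begin{remark}
\normalfont
The algorithm of~\cite{chehreghani} also stores $\mM^\dag$ explicitly. The theorem does not ask for this, but we can do it in the same time bounds by storing $\mX=\mM^*\mY\mM^*$. A change (a) adds $\vd(\vc^*\mY\mM^*)+({\mM'}^*\mY\vd)\vc^*$ to $\mX$, and a change (b) pads or trims it. A pivot step adds $(\mM^*\vu)(\mM\vv)^*/p$, with $\mM$ the current matrix. When the pivot steps end, $\mX=\mM^\dag$ by Lemma~\ref{lemma:formula}.
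\end{remark}

\section{A case study}
\label{sec:case}

Take the adjacency matrix of the directed graph with nodes $1,2,3$ and edges $1\to2$ and $1\to3$. Then $\mM=\ve_1(\ve_2+\ve_3)^*$ and $\mT=2(\ve_2+\ve_3)\ve_1^*$. Pre-processing makes one pivot, at entry $(2,1)$, and returns $\mY=\frac12\ve_1\ve_2^*$. This choice favors node $2$ over node $3$, and yet $\mM^*\mY\mM^*\vb=(0,\,b_1/2,\,b_1/2)^*$ is the symmetric, minimum-norm solution.

Now insert the edge $2\to3$. The residual of the old $\mY$ becomes $\frac12\ve_3\ve_2^*$. One pivot at entry $(3,2)$, with $p=\frac12$, $\vu=\ve_2-\frac12\ve_1$ and $\vv=\ve_3-\frac32\ve_2$, leads to
\[
\mM=\begin{bmatrix}0&1&1\\0&0&1\\0&0&0\end{bmatrix},\qquad
\mT=\begin{bmatrix}0&0&0\\2&1&0\\3&2&0\end{bmatrix},\qquad
\mY=\begin{bmatrix}0&2&-1\\0&-3&2\\0&0&0\end{bmatrix},
\]
and to the solution $(0,\,b_1-b_2,\,b_2)^*$. The rank of $\mM$ has risen from one to two, and the algorithm made no test for it.

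\section{Conclusion}
\label{sec:conclusion}

We proved the $O(nm)$ update bound for dynamic graph regression in full generality, without the case formulas of Meyer and Greville. It is enough to keep any inner inverse of $\mM^*\mM\mM^*$ and to repair it with the pivot step in Equation~\ref{eq:pivot}. Like the original theorem, this is a statement about exact arithmetic. Forming $\mM^*\mM\mM^*$ cubes the condition number, and we make no claim about floating-point stability.

\end{document}
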